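\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\mean}{\mathsf{mean}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\prv}{\mathsf{prev}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\query}{\mathsf{query}}
\newcommand{\ind}[1]{\hspace*{#1em}}
\newenvironment{proof}{\noindent\textit{Proof:}\,}{\hfill$\Box$\medskip}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\begin{center}
\textbf{\Large Optimal Reduced Regression with Rise and Fall Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
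\end{center}

\subsubsection*{Abstract}
Reduced isotonic regression fits data by a nondecreasing function with few steps.
Many applications need another pattern of rises and falls, such as a single mode or alternating peaks and background, or need every step to contain a minimum amount of data.
The fast methods for the isotonic case then break down, and we know of no published exact algorithm for these problems with a subquadratic worst case.
Here we allow any pattern of non-strict rises and falls described by a fixed directed graph, nonnegative penalties on the changes, and a minimum step size.
On a real RAM with square roots, we find an optimal penalized $L_2$ regression of $n$ weighted points in $O(n\,\alpha(n)\log^4 n)$ worst-case time, where $\alpha$ is the inverse Ackermann function.
Optimal regressions with at most $1,2,\ldots,b$ steps are all found in $b$ times this bound.
The $L_1$, quantile and Huber losses cost a further factor of $\log^2 n$, and for arbitrary real-valued convex losses the $L_2$ bounds count the one-dimensional subproblems solved.
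The algorithm rests on a structural theorem: for any such losses one can list in advance $O(n\log n)$ (position, value) pairs such that every jump of some optimal regression passes through one of them.
\medskip

\noindent
\textbf{Keywords}: reduced isotonic regression, unimodal segmentation, constrained changepoint detection, piecewise monotonic regression, monotone binning, step function

\section{Introduction}

Shape constraints let a researcher say how a response varies without committing to a parametric model.
The best known is that the regression be \textit{isotonic}, i.e., nondecreasing.
An isotonic regression is a step function, and it is called \textit{reduced} when the number of steps is limited in order to simplify it or to avoid overfitting~\cite{HardwickStout,SchellSingh}.
The same need arises for other shapes.
A response to a drug may rise and then fall, genomic read counts alternate between background and peaks, and the bins of a credit score should be monotone and each large enough to be trusted.

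We treat these problems together.
Let \inter{i}{j} denote the integers $i,\ldots,j$.
Each position $t\in\inter{1}{n}$ has a value $y_t$ and a convex \textit{loss} $\ell_t:\mathbb{R}\rightarrow\mathbb{R}$ which is minimized at $y_t$.
For $L_p$ regression with weights $w_t>0$ and $1\leq p<\infty$, it is $\ell_t(\mu)=w_t|y_t-\mu|^p$.
Some nonempty intervals of \inter{1}{n} are \textit{admissible}, the only requirement being that an interval containing an admissible one is admissible.
For example, one can admit all intervals, or those with at least a given length or weight.

A \textit{shape} is a directed graph, with loops and parallel edges allowed, in which some vertices are marked as start vertices and some as final vertices.
Each edge is labeled ``rise'' or ``fall'' and has a nonnegative penalty.
A \textit{fit} partitions \inter{1}{n} into admissible intervals, its \textit{steps}, and gives each step a real value and a vertex.
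Read from left to right, the vertices must follow a walk from a start vertex to a final vertex, using one edge between each step and the next.
The value may not decrease across a rise, nor increase across a fall.
If $f(t)$ is the value of the step containing $t$, then the \textit{cost} of the fit is
$$
\sum_{t=1}^n \ell_t(f(t)) ~+~ \mbox{the sum of the penalties along the walk.}
$$
A fit of least cost is \textit{optimal}.
In the reduced problem only fits with at most $b$ steps are considered.
Two families of shapes are of particular interest.
\begin{itemize}
\item The \textit{$r$-section shape} has vertices $1,\ldots,r$, with a rise loop at each odd vertex and a fall loop at each even one.
There is an edge from $s$ to $s+1$ labeled like the loop at $s+1$.
Vertex 1 is the start, all vertices are final, and all penalties are equal.
This gives isotonic regression for $r=1$, unimodal regression for $r=2$, and piecewise monotonic regression in general.
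\item The \textit{peak shape} has a rise from ``background'' to ``peak'' and a fall leading back.
It starts and ends at background.
\end{itemize}

Without a shape constraint, Fisher's dynamic programming~\cite{Fisher} finds an optimal $b$-step $L_2$ regression in $O(bn^2)$ time.
For the isotonic shape and $L_2$, with all intervals admissible, Haiminen, Gionis and Laasonen~\cite{Haiminen} observed that the steps can be formed by merging the $m$ steps, or \textit{pieces}, of the unreduced isotonic regression.
Hardwick and Stout~\cite{HardwickStout} combined this with the Monge property to obtain $O(n+bm)$ time, and the path algorithm of Chi and Lian~\cite{ChiLian} lowers this to $O(n+m\log(b+1))$.
We do not improve on that special case.
However, the observation is fragile.
Hardwick and Stout showed that it fails for $L_1$, and for other shapes there is no single set of pieces to start from.

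The algorithms for other shapes are much slower.
Unreduced $L_2$ unimodal regression takes linear time~\cite{StoutUnimodal}, but the algorithm of Haiminen et al.\ for the reduced problem is quadratic in the worst case.
Demetriou and Powell~\cite{DemetriouPowell} find the unreduced $r$-section $L_2$ regression in $O(n^2+rn\log n)$ time.
Describing constraints by a graph is due to Hocking et al.~\cite{Hocking} and Runge et al.~\cite{Runge}.
Their algorithms extend Rigaill's functional pruning~\cite{Rigaill}, and are close to linear in experiments but have no subquadratic guarantee.
Monotone and unimodal binning with minimum bin sizes has been approached by integer programming~\cite{Navas}.

The difficulty is that part of an optimal fit need not be optimal.
Take the peak shape with no penalties, the $L_2$ loss, and values 0, 2, 5, 4 with weights 8, 8, 1, 8.
The optimal fit is 1, 1, 5, 4, with cost 16, all of it incurred on the first three points.
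The 2-step fit $0,\frac73,\frac73$ of those points costs only 8, but it cannot be followed by a fall to 4.
Thus dynamic programming has to remember something about the value of the last step, and over all positions there can be $\Theta(n^2)$ possible values.

In Section~\ref{sec:shape} we show that little has to be remembered.
For a fixed shape there are $O(n\log n)$ \textit{separators}, each a value attached to a position, such that every jump of some optimal fit crosses a separator at its position.
This replaces the observation about pieces, and it holds for all of the shapes, losses and admissible intervals above.
The dynamic programming then only needs the best fit ending below, and the best fit ending above, each separator.
Section~\ref{sec:last} shows how to find these in polylogarithmic amortized time.
For a fixed shape and $L_2$ the result is an optimal fit in $O(n\,\alpha(n)\log^4 n)$ time, or an optimal reduced fit in $O(bn\,\alpha(n)\log^4 n)$ time.
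The general statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.
All algorithms are deterministic, and times are for a real RAM with square roots.

\section{Minimizing over the Last Step}\label{sec:last}

Let $J=[\min_t y_t,\,\max_t y_t]$.
Moving every value of a fit to the nearest point of $J$ preserves the constraints and increases no loss, so from now on all values are in $J$.
A \textit{cut} is an integer $i\in\inter{0}{n}$, thought of as lying between positions $i$ and $i+1$.
For cuts $h\leq j$ let
$$
\err(h,j,\mu)=\sum_{t=h+1}^{j}\ell_t(\mu).
$$

\subsection{Basic Operations}

An \textit{arc} is a function $F(\mu)=c+\err(h,j,\mu)$, where $c$ is a constant, restricted to a closed interval $I\subseteq J$.
For a slope $\sigma$ put $\phi_F(\sigma)=\min\{F(\mu)-\sigma\mu:\mu\in I\}$.
Suppose that the interval of $F$ lies weakly to the left of a point $x$ and that of $G$ weakly to its right.
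Increasing $\sigma$ by $\delta>0$ lowers $\phi_F$ by at most $\delta x$ and $\phi_G$ by at least $\delta x$, so
\begin{equation}\label{eqn:tilt}
\phi_F(\sigma)-\phi_G(\sigma) \mbox{ is nondecreasing in } \sigma.
\end{equation}
The losses are accessed only through three \textit{basic operations}:
\begin{enumerate}
\item Given an arc $F$ and a slope $\sigma$, find $\phi_F(\sigma)$ and the smallest $\mu$ attaining it.
\item Given an arc $F$, find the interval on which $F\leq 0$.
\item Given arcs $F$ and $G$ as in~(\ref{eqn:tilt}), find a $\sigma$ with $\phi_F(\sigma)=\phi_G(\sigma)$, if there is one.
This is the slope of a common tangent.
\end{enumerate}
A count of ``operations'' includes both basic operations and ordinary machine steps.

\begin{proposition}\label{prop:ops}
For $L_2$, after $O(n)$ preprocessing each basic operation takes $O(1)$ time.
If each loss is convex and given by $O(1)$ polynomial parts of degree at most 2, as for the $L_1$, quantile and Huber losses, then after $O(n\log n)$ preprocessing each takes $O(\log^2 n)$ time.
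\end{proposition}
\begin{proof}
For $L_2$, prefix sums give the coefficients of any arc, $\phi_F$ has at most three parts of degree at most 2, and each operation solves $O(1)$ quadratic equations.

In the second case build a balanced tree whose leaves are the $O(n)$ sorted knots at which some loss changes its polynomial.
In version $t$ of the tree each node holds the total change in the coefficients of $\ell_1+\cdots+\ell_t$ over the knots beneath it.
Each version is obtained from the previous one by copying $O(1)$ paths.
Also store prefix sums of the leftmost polynomials.
Descending versions $h$ and $j$ together gives, in constant time per node, the polynomial that equals $\err(h,j,\cdot)$ between the node's two subtrees.
Hence a binary search guided by the value or slope of an arc takes $O(\log n)$ time, and ends with $O(1)$ polynomials to examine.
Operation 1 is one such search, and operation 2 adds one on each side of the minimizer.

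For operation 3, $\phi_F$ is a polynomial of degree at most 2 between consecutive members of the list of one-sided slopes of $F$ at its knots and endpoints.
This list is sorted, and any entry can be found in $O(\log n)$ time.
By~(\ref{eqn:tilt}), binary searches in the lists for $F$ and $G$ use $O(\log n)$ instances of operation 1 and leave one quadratic equation.
\end{proof}

\subsection{Candidates and Queries}

For $\theta\in J$, the sets $J_{\leq\theta}=\{\mu\in J:\mu\leq\theta\}$ and $J_{\geq\theta}=\{\mu\in J:\mu\geq\theta\}$ are \textit{half-ranges}.
Note that $J$ is a half-range.
A \textit{candidate} is a triple $(h,c,H)$ consisting of a cut, a cost and a half-range.
It represents the option of paying $c$ and then using a single value from $H$ for the data following cut $h$.
Candidates are inserted into collections, and for a collection $\mathcal{C}$, a cut $j$ and a half-range $H'$ we need
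$$
\query(\mathcal{C},j,H')=\min\{\,c+\err(h,j,\mu) : (h,c,H)\in\mathcal{C},~\mu\in H\cap H'\,\},
$$
along with a candidate and a $\mu$ attaining it.
An empty minimum is $\infty$, and candidates with cost $\infty$ are ignored.
We will show

\begin{theorem}\label{thm:queries}
Consider a sequence of $N$ insertions and queries on initially empty collections, in which the cut of each query exceeds the cuts of all earlier insertions.
Suppose that the sequence is known in advance except for the costs, which may depend on the answers to earlier queries.
Then all queries can be answered in $O(N\alpha(N)\log^3 N)$ operations, not counting the calculation of the costs.
\end{theorem}

\subsection{Using Convexity}\label{sec:convexity}

We start with a case in which the permitted values do not overlap and the queries are unrestricted.
A \textit{cell} $X=(h_X,c_X,I_X)$ is like a candidate, except that $I_X$ is any nonempty closed interval in $J$.
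A list of cells is \textit{ordered} if $\max I_X\leq\min I_Y$ whenever $X$ precedes $Y$, and no two of the intervals are the same single point.
For $j>h_X$ write
$$
\phi_X(j,\sigma)=\min\{\,c_X+\err(h_X,j,\mu)-\sigma\mu:\mu\in I_X\}.
$$
The idea below is that a point on the lower convex hull of a function remains on it when a convex function is added.
For quadratics this is familiar as the fact that shocks in Burgers' equation merge but never split~\cite{Hopf}.

\begin{proposition}\label{prop:cells}
Given an ordered list of cells and a set of query cuts exceeding all of their cuts, with $s$ items in total, a cell minimizing $\phi_X(j,0)$ can be found for every query cut $j$ in a total of $O(s\log s)$ operations.
\end{proposition}
\begin{proof}
Let $X,Y,Z$ be cells in this order.
Say that $Y$ is \textit{visible} between $X$ and $Z$ at $j$ if there is a $\sigma$ with
\begin{equation}\label{eqn:visible}
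\phi_Y(j,\sigma)<\min\{\phi_X(j,\sigma),\,\phi_Z(j,\sigma)\},
\end{equation}
and \textit{hidden} otherwise.
We need three facts.

a) \textit{Visibility can be tested in $O(1)$ operations.}
Since the list is ordered, $\min I_X<\min I_Z$ and $\max I_X<\max I_Z$.
Thus the continuous function $\phi_X(j,\cdot)-\phi_Z(j,\cdot)$ runs from $-\infty$ to $\infty$, and operation 3 finds a zero $\sigma^*$.
If~(\ref{eqn:visible}) holds for some $\sigma$ then it holds for $\sigma^*$: apply~(\ref{eqn:tilt}) to $X,Y$ if $\sigma\leq\sigma^*$, and to $Y,Z$ otherwise.

b) \textit{If $Y$ is visible at $j$ then it is visible at every $j'>j$.}
Let $\mu_0$ attain $\phi_Y(j,\sigma)$ in~(\ref{eqn:visible}), and let $\tau$ be a subgradient of $\err(j,j',\cdot)$ at $\mu_0$.
Passing from $(j,\sigma)$ to $(j',\sigma+\tau)$ adds $\err(j,j',\mu)-\tau\mu$ to all three functions being minimized.
The added function takes its minimum value $d$ at $\mu_0$.
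Hence $\phi_Y$ grows by at most $d$, while $\phi_X$ and $\phi_Z$ grow by at least $d$.

c) \textit{If $Y$ is visible at $j$ and $\phi_X(j,0)\leq\phi_Y(j,0)$, then $\phi_Y(j,0)<\phi_Z(j,0)$.}
By~(\ref{eqn:tilt}) for $X,Y$, the $\sigma$ in~(\ref{eqn:visible}) is positive.
The conclusion follows from~(\ref{eqn:tilt}) for $Y,Z$.

Keep the list doubly linked and in a balanced search tree.
The \textit{expiry} of a cell other than the first and last is the largest query cut at which it is hidden between its current neighbors, or $-\infty$ if there is none.
By a) and b) it can be found by binary search.
Keep the expiries in a priority queue and process the queries in decreasing order of $j$.
Before answering $j$, as long as some cell has expiry at least $j$, delete it and recompute the expiries of its two neighbors.

By b), at $j$ and at all smaller query cuts a deleted cell is no better than the better of its neighbors, so deleting it changes none of the remaining minima.
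When the deletions stop, every interior cell is visible at $j$.
By c), the values $\phi_X(j,0)$ along the list strictly decrease and then, after at most one tie, strictly increase.
A search in the tree, comparing a cell with its successor, therefore finds the minimum.
Each initial expiry, deletion and query takes $O(\log s)$ operations.
\end{proof}

\subsection{Using Lower Envelopes}

Candidates are converted to cells by taking their lower envelope as functions of $\mu$, as in functional pruning~\cite{Rigaill}.
We use the following theorem of Hart and Sharir~\cite{HartSharir}: a sequence over $s$ symbols, with no two adjacent entries equal and no subsequence $x,y,x,y,x$ with $x\neq y$, has length $O(s\,\alpha(s))$.

\begin{proposition}\label{prop:batch}
Given a collection of candidates and a set of queries whose cuts exceed those of all the candidates, with $s$ items in total, the queries can be answered in $O(s\,\alpha(s)\log^2 s)$ operations.
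\end{proposition}
\begin{proof}
Consider the candidates whose half-ranges contain $\max J$.
The others are handled symmetrically, and each query takes the better of its two answers.
Sort the candidates by cut.
Of two candidates $(h,c,H)$ and $(h',c',H')$, in this order, the first is \textit{preferred} at $\mu$ if $c+\err(h,h',\mu)\leq c'$, and otherwise the second is.
For every query cut $j$ this ranks the candidates by $c+\err(h,j,\mu)$, with ties going to the earlier one.
By convexity, the earlier of two candidates is preferred on an interval, which operation 2 finds.

The \textit{owner} of $\mu$ is the most preferred candidate whose half-range contains $\mu$.
Divide the union of the half-ranges into maximal intervals with the same owner.
Suppose that the owners at $\mu_1<\cdots<\mu_5$ were $x,y,x,y,x$.
Both half-ranges would contain $\mu_2,\ldots,\mu_5$, and the preference would alternate on these four points, so neither candidate would be preferred on an interval.
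This is impossible, and hence there are $O(s\,\alpha(s))$ intervals.
To find them, recursively treat the two halves of the candidates, overlay the results, and use operation 2 once in each part of the overlay.
This takes $O(s\,\alpha(s)\log s)$ operations.

The closure of each interval lies in its owner's half-range, and with the owner's cut and cost it forms a cell.
These cells form an ordered list, and using them in place of the candidates changes no answer.
The cells contained in a query's half-range are a prefix or suffix of the list.
At most one other cell meets the half-range, and it is evaluated by operation 1.
Build a balanced binary tree over the cells, assign each query to the $O(\log s)$ nodes that make up its prefix or suffix, and apply Proposition~\ref{prop:cells} at each node.
Each cell and each query is used at $O(\log s)$ nodes, which gives the bound.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:queries}:}\,
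We use the standard divide and conquer for decomposable searches (cf.~\cite{BentleySaxe}).
Each query holds the best answer found for it so far.
To process a part of the sequence, first process its first half recursively, which determines the costs of the insertions in that half.
Then, for each collection, apply Proposition~\ref{prop:batch} to these insertions and the queries of the second half.
Finally process the second half recursively.
By the time the recursion reaches a single query, that query has been compared with every earlier insertion into its collection and with no later one.
There are $O(\log N)$ levels, each using $O(N\alpha(N)\log^2N)$ operations.
\hfill$\Box$

\section{Reduced Regression with a Shape}\label{sec:shape}

For cuts $h<j$, let $\mean(h,j)=\mean(j,h)$ be the smallest minimizer of $\err(h,j,\cdot)$ in $J$.
It is the weighted average for $L_2$ and the lower weighted median for $L_1$.
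On $J$, the function $\err(h,j,\cdot)$ is strictly decreasing up to its mean and nondecreasing afterwards.
Adding two such functions shows that for $h<i<j$,
\begin{equation}\label{eqn:between}
\mean(h,j) \mbox{ lies weakly between } \mean(h,i) \mbox{ and } \mean(i,j).
\end{equation}
This is the Cauchy mean value property~\cite{RobertsonWright}.

Let $\nxt(h)$ be the smallest $j$, and $\prv(j)$ the largest $h$, for which \inter{h+1}{j} is admissible.
We assume that these are supplied as tables.
For a minimum length or weight a linear scan produces them.
Superscripts denote iteration, and instructions that refer to a nonexistent iterate are skipped.
Since enlarging an interval keeps it admissible, choosing steps greedily shows that \inter{h+1}{j} can be divided into $k$ admissible steps iff $j\geq\nxt^k(h)$, and iff $h\leq\prv^k(j)$.

\subsection{Runs}

Adjacent steps may have equal values.
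A \textit{run} is a maximal sequence of consecutive steps with the same value, and a \textit{jump} is the change from one run to the next.
Call $K$ a \textit{run bound} for a shape if every fit can be replaced by one with the same function $f$, no greater cost, no more steps, and at most $K$ steps in each run.
The number of vertices is always a run bound: if two steps of a run have the same vertex, merge them and all steps between them.
Thus the peak shape has $K=2$.
The $r$-section shape has $K=1$, since deleting a label from a sequence of rises and falls that it permits leaves a sequence that it permits.

The fits form a finite union of compact sets, on each of which the cost is continuous.
Hence, if there is a fit, there is an optimal one which minimizes $\sum_t f(t)$ among all optimal fits and has at most $K$ steps in each run.
Call such a fit \textit{lowest}.

\begin{proposition}\label{prop:local}
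In a lowest fit the value of each run is its mean.
Let \inter{h+1}{i} and \inter{i+1}{j} be consecutive runs, with values $u$ and $v$ and with $k$ and $k'$ steps.
Put $p=\nxt^k(h)$ and $q=\prv^{k'}(j)$.
Then $h<p\leq i\leq q<j$, and if $u<v$ then
\begin{equation}\label{eqn:local}
\mean(x,i)<v \mbox{ for } p\leq x<i, \qquad \mean(i,x)>u \mbox{ for } i<x\leq q.
\end{equation}
If $u>v$ then both inequalities on the means are reversed.
\end{proposition}
\begin{proof}
The value of a run differs from those of its neighbors, so it can be moved slightly without violating a constraint.
If it were below the mean, raising it would reduce the cost.
If it were above, lowering it would reduce $\sum_t f(t)$ without increasing the cost.

The cuts $x\in\inter{p}{q}$ are exactly those for which \inter{h+1}{x} can be divided into $k$ admissible steps and \inter{x+1}{j} into $k'$.
They include $i$.
The jump can be moved to any other such $x$ while keeping the walk and the values.
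This only changes the positions between cuts $x$ and $i$, from a value $\mu_{\rm old}\in\{u,v\}$ to the other value $\mu_{\rm new}$.
Let $F$ be the sum of their losses.
By optimality $F(\mu_{\rm old})\leq F(\mu_{\rm new})$.
If $\mu_{\rm new}>\mu_{\rm old}$, then $F$ is not strictly decreasing up to $\mu_{\rm new}$, so their mean is less than $\mu_{\rm new}$.
If $\mu_{\rm new}<\mu_{\rm old}$, then $F(\mu_{\rm old})<F(\mu_{\rm new})$ because the fit is lowest, so their mean is greater than $\mu_{\rm new}$.
These give all four inequalities.
\end{proof}

\subsection{Separators}

In the $L_1$ example of Hardwick and Stout~\cite{HardwickStout}, the optimal reduced isotonic regression cuts through a piece of the unreduced one.
The piece has value 0, and the jump goes from $-10$ to 7.
Thus the piece fails to predict where the jump occurs, but it does supply a value that the jump crosses.
The next theorem shows that such values can always be found in advance.

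\begin{theorem}\label{thm:sep}
Given the losses, the admissible intervals and $K\geq1$, Algorithm~\ref{alg:sep} uses $O(Kn\log^2 n)$ operations to construct sets $\sep(i)\subseteq J$, $i\in\inter{0}{n}$, of total size $O(Kn\log n)$, with the following property.
For every shape with run bound $K$, if a lowest fit jumps from $u$ to $v$ at cut $i$, then some member of $\sep(i)$ lies weakly between $u$ and $v$.
\end{theorem}

A \textit{block} is a set of cuts of the form \inter{a2^e}{(a+1)2^e-1} contained in \inter{0}{n}, for integers $a,e\geq0$.
Its \textit{parent} is the range of this form and twice the length that contains it, which may extend past $n$.
A block is \textit{near} a cut $x$ if its parent contains $x$.
Each cut is in $O(\log n)$ blocks and has $O(\log n)$ blocks near it.
For a block $B$ and $i\in B$ define
$$
\lo_B(i)=\max\{\mean(x,i):x\in B,~x<i\},\qquad
\hi_B(i)=\min\{\mean(i,x):x\in B,~x>i\},
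$$
where an empty maximum is $-\infty$ and an empty minimum is $\infty$.
Say that $i$ \textit{matches} a cut $z\notin B$ if
$$
\lo_B(i)<\mean(i,z)<\hi_B(i).
$$
For $L_2$ this has a simple picture.
In the plot of cumulative weighted values against cumulative weights, the line through points $z$ and $i$ is tangent to the lower convex hull of the points of $B$.

\begin{algorithm}
\ind{1}for each block $B$ and each $i\in B$\\
\ind{3}add $\lo_B(i)$ and $\hi_B(i)$, if finite, to $\sep(i)$\\
\ind{1}for each cut $z$, each $k\in\inter{1}{K}$, and each $x\in\{\nxt^k(z),\,\prv^k(z)\}$\\
\ind{3}for each block $B$ near $x$ with $z\notin B$\\
\ind{5}if some $i\in B$ matches $z$ then add $\mean(i,z)$ to $\sep(i)$\\
\ind{1}repeat all of the above with $-\mean$ in place of $\mean$, negating the values added
\caption{Constructing the separators}\label{alg:sep}
\end{algorithm}

\begin{proposition}\label{prop:match}
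All values of $\lo_B$ and $\hi_B$ can be found in $O(|B|)$ operations.
At most one cut of $B$ matches a given $z\notin B$, and after $O(|B|)$ preprocessing it can be found, or shown not to exist, in $O(\log n)$ operations.
\end{proposition}
\begin{proof}
Scan the positions between the first and last cuts of $B$ from left to right, using the pool adjacent violators algorithm~\cite{Ayer} as in prefix isotonic regression~\cite{StoutUnimodal}.
Each position starts a new piece, and the last two pieces are pooled as long as their means are not strictly increasing.
Write $m(\cdot)$ for the mean of an interval.
We claim that every prefix of a piece has mean at least that of the piece, and every suffix has mean at most that of the piece.

Suppose that $A$ and $C$ have this property and are pooled, so that $m(C)\leq m(AC)\leq m(A)$.
A suffix inside $C$ has mean at most $m(C)$.
Any other proper suffix is $A''C$, where $A=A'A''$.
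By~(\ref{eqn:between}), $m(A''C)\leq m(A)\leq m(A')$, and so $m(A''C)\leq m(AC)$, again by~(\ref{eqn:between}).
Prefixes are symmetric, which proves the claim.
When the scan has reached cut $i$, every scanned interval ending at $i$ consists of a suffix of a piece followed by whole pieces.
Thus $\lo_B(i)$ is the mean of the last piece.
A scan from the right gives $\hi_B$.

Now suppose that $i$ matches $z$, and let $x\in B$ with $x<i$.
Then
$$
\hi_B(x)\leq\mean(x,i)\leq\lo_B(i)<\mean(i,z).
$$
If $z$ is to the right of $B$, then $\mean(x,z)\geq\mean(x,i)$ by~(\ref{eqn:between}).
If $z$ is to the left, then $\mean(z,i)$ lies between $\mean(z,x)$ and $\mean(x,i)$ and exceeds the latter, so the same inequality holds.
Hence $\mean(x,z)\geq\hi_B(x)$ for all $x<i$ in $B$.
Symmetrically, $\mean(x,z)\leq\lo_B(x)$ for all $x>i$ in $B$.
In particular, no other cut matches $z$.

To find $i$, store in an array the cuts $x\in B$ with $\lo_B(x)<\hi_B(x)$.
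Any match is among them, and for such an $x$ the two inequalities just derived cannot both hold.
Comparing $\mean(x,z)$ with $\lo_B(x)$ and $\hi_B(x)$ therefore directs a binary search.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:sep}:}\,
The first loop of Algorithm~\ref{alg:sep} adds $O(n\log n)$ values.
The second performs $O(Kn\log n)$ searches, each adding at most one value.
The proof of Proposition~\ref{prop:match} used only~(\ref{eqn:between}), which also holds for $-\mean$, so the repetition has the same bounds.

Consider a jump with $u<v$, and use the notation of Proposition~\ref{prop:local}.
Let $B$ be the largest block that contains $i$ and is contained in \inter{p}{q}.
By~(\ref{eqn:local}), $\lo_B(i)<v$ and $\hi_B(i)>u$.
If $\lo_B(i)\geq u$ or $\hi_B(i)\leq v$, then the first loop has put a value from $[u,v]$ into $\sep(i)$.
Otherwise
$$
\lo_B(i)~<~u=\mean(h,i)~<~v=\mean(i,j)~<~\hi_B(i),
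$$
so $i$ matches both $h$ and $j$, neither of which is in $B$.
The parent of $B$ contains $i$ and is not contained in \inter{p}{q}, so it contains $p$ or $q$.
If it contains $p=\nxt^k(h)$, then the second loop, with $z=h$, puts $u$ into $\sep(i)$.
If it contains $q=\prv^{k'}(j)$, then with $z=j$ it puts $v$ there.
For a jump with $u>v$ the same argument applies to $-u$, $-v$ and $-\mean$.
\hfill$\Box$

\subsection{Dynamic Programming}

A separator $\theta$ splits the constraint $u\leq v$ into $u\leq\theta$ and $\theta\leq v$.
The first is the half-range of a query and the second is the half-range of a candidate.
This gives Algorithm~\ref{alg:dp}, which has a collection $\mathcal{C}_s$ for each vertex $s$ of the shape.
The procedure $\mathsf{start\_run}$ begins a run after cut $h$, where $c(s)$ is the cost of reaching its first step at vertex $s$.
A run with $k$ steps is made available only when there is room for them.

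\begin{algorithm}
\ind{1}$\mathsf{start\_run}(0,c,J)$, where $c(s)=0$ at start vertices and $\infty$ elsewhere\\
\ind{1}for $i=1$ to $n-1$\\
\ind{3}perform the insertions scheduled for time $i$\\
\ind{3}for each $\theta\in\sep(i)$ and each $(d,H',H)\in\{(\mbox{rise},J_{\leq\theta},J_{\geq\theta}),\,(\mbox{fall},J_{\geq\theta},J_{\leq\theta})\}$\\
\ind{5}for each vertex $s$:~ $a(s)=\query(\mathcal{C}_s,i,H')$\\
\ind{5}for each vertex $s'$:~ $c(s')=\min\{a(s)+\mbox{penalty}(e): e \mbox{ from } s \mbox{ to } s' \mbox{ labeled } d\}$\\
\ind{5}$\mathsf{start\_run}(i,c,H)$\\
\ind{1}perform the insertions scheduled for time $n$\\
\ind{1}return $\min\{\query(\mathcal{C}_s,n,J): s \mbox{ final}\}$
\medskip

\ind{1}procedure $\mathsf{start\_run}(h,c,H)$\\
\ind{3}$c_1=c$\\
\ind{3}for $k=1$ to $K$\\
\ind{5}for each vertex $s$:~ schedule inserting $(h,c_k(s),H)$ into $\mathcal{C}_s$ at time $\nxt^k(h)$\\
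\ind{5}for each vertex $s'$:~ $c_{k+1}(s')=\min\{c_k(s)+\mbox{penalty}(e): e \mbox{ from } s \mbox{ to } s'\}$
\caption{Optimal fit for a shape with run bound $K$}\label{alg:dp}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose we are given $n$ convex losses, the admissible intervals, and a shape with run bound $K\leq n$ whose number of vertices and edges is $g\leq n^{O(1)}$.
Then Algorithms~\ref{alg:sep} and~\ref{alg:dp} find an optimal fit, or determine that there is no fit, in $O(K^2g\,n\,\alpha(n)\log^4 n)$ operations.
\end{theorem}
\begin{proof}
A \textit{partial fit} is a fit of a prefix of the data whose last vertex need not be final.
We first show that every finite answer is the cost of a partial fit.
The claim, by induction on the order of insertion, is that if a candidate $(h,c,H)$ of finite cost is in $\mathcal{C}_s$ at time $j$, then for every $\mu\in H$ there is a partial fit of \inter{1}{j} with last vertex $s$, last value $\mu$, and cost $c+\err(h,j,\mu)$.

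Suppose that the candidate was scheduled in iteration $k$ of $\mathsf{start\_run}$.
Then $j\geq\nxt^k(h)$, so \inter{h+1}{j} can be divided into $k$ admissible steps.
Give them all the value $\mu$, and join them by the $k-1$ edges that determined $c_k(s)$.
Equal values satisfy either label.
If $h=0$, the first step is at a start vertex and we are done.
Otherwise its cost came from a query at $h$ and an edge labeled $d$.
By induction the query supplies a partial fit of \inter{1}{h} whose last value is in $H'$.
That value and $\mu$ are on the sides of $\theta$ required by $d$, so the edge joins the two parts.
This proves the claim, and hence the value returned is at least the optimal cost, and is $\infty$ if there is no fit.

Conversely, take a lowest fit.
We show that for each of its runs \inter{h+1}{i}, with value $u$ and last vertex $s$, at time $i$ the collection $\mathcal{C}_s$ has a candidate $(h,c,H)$ such that $u\in H$ and $c+\err(h,i,u)$ is at most the cost of the fit up to $i$.
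The initial call to $\mathsf{start\_run}$ provides this for the first run.
Suppose that it holds for a run which is followed by the run \inter{i+1}{j}, with value $v$ and $k\leq K$ steps.
By Theorem~\ref{thm:sep} some $\theta\in\sep(i)$ lies weakly between $u$ and $v$.
For this $\theta$ and the label of the edge used at $i$, we have $u\in H'$ and $v\in H$.
Thus $a(s)$ is at most the cost of the fit up to $i$.
Following the edges of the fit, iteration $k$ of $\mathsf{start\_run}$ schedules the required candidate for time $\nxt^k(i)\leq j$.
Applied to the last run, this shows that the value returned is at most the optimal cost.
Recording the choice made in each minimum lets one trace back an optimal fit.

There are $O(Kn\log n)$ separators, and each causes $O(Kg)$ insertions, queries and other steps.
Thus the insertions and queries form a sequence of length $N=O(K^2g\,n\log n)$.
Apart from the costs, it is determined by the separators, the shape and $\nxt$.
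An insertion performed at time $i$ has cut less than $i$, so Theorem~\ref{thm:queries} applies.
Since $N\leq n^{O(1)}$, it gives the stated bound, which also covers Algorithm~\ref{alg:sep}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $T(n)=n\,\alpha(n)\log^4 n$ for weighted $L_2$, and $T(n)=n\,\alpha(n)\log^6 n$ for the other losses in Proposition~\ref{prop:ops}, including weighted $L_1$.
With or without a minimum length or weight for the steps:
\begin{enumerate}
\item[a)] For a shape of fixed size, such as the isotonic, unimodal or peak shape, and any nonnegative penalties, an optimal fit can be found in $O(T(n))$ time.
\item[b)] For such a shape and $b\leq n$, optimal fits with at most $1,2,\ldots,b$ steps can all be found in a total of $O(b\,T(n))$ time.
\item[c)] For $r\leq n$, an optimal $r$-section fit can be found in $O(r\,T(n))$ time.
\end{enumerate}
\end{corollary}
\begin{proof}
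Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:ops}.
In a), $K$ and $g$ are constants, and in c), $K=1$ and $g=O(r)$.
For b), make $b$ layers, each a copy of the vertices, and let the edges lead from each layer to the next.
Keep start vertices only in the first layer and final vertices in the first $b'$ layers, where $b'\leq b$.
The fits for this shape are the original fits with at most $b'$ steps.
It has $g=O(b)$, and it has the same run bound because the replacement in the definition of a run bound adds no steps.
Only the final minimum in Algorithm~\ref{alg:dp} depends on $b'$, so one execution serves for all $b'$.
\end{proof}

\section{Final Comments}

The fast algorithms for reduced $L_2$ isotonic regression use the unreduced regression to restrict the positions of the jumps.
That restriction does not survive a change of loss or shape.
Theorem~\ref{thm:sep} uses pooling on dyadic blocks to supply values that the jumps must cross, and this does survive.
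With it, reduced unimodal regression, peak detection, and isotonic regression with a minimum step size all take near-linear time per step for $L_2$ and $L_1$, and near-linear time in total when steps are penalized rather than counted.
Regression with no shape constraint is the case of a single vertex with both a rise loop and a fall loop.

Peak detection usually uses the Poisson loss $w_t(\mu-y_t\ln\mu)$ for $\mu\geq0$, which is infinite at 0 when $y_t>0$.
It can be brought into our setting as follows.
Choose $\epsilon>0$ smaller than every positive weighted average of an interval.
When $y_t>0$ replace the loss below $\epsilon$ by its tangent at $\epsilon$, and when $y_t=0$ use $w_t|\mu|$.
This increases no loss and changes no mean, so by Proposition~\ref{prop:local} a lowest fit has the same cost under the true losses.
Hence the optimal cost is unchanged.
The same holds for any optimal fit for the modified losses, since each run has a unique minimizing value.
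For this loss, operations 2 and 3 involve transcendental equations, and Theorem~\ref{thm:main} bounds only the number that must be solved.

We do not claim that the logarithmic factors are the best possible, and the algorithm has not been implemented.
On typical data functional pruning may well be faster.
The model of Runge et al.~\cite{Runge} also has features not covered here, including nonconvex losses and minimum jump sizes.
With a minimum jump size, neighboring runs can hold each other away from their means, so Proposition~\ref{prop:local} fails.
It would be interesting to know whether there is still a near-linear algorithm in that case.

\end{document}
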